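# Exact Convergence Rates of Standard and Blocked Gibbs Sampling in Finite Mixture Models with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a few similar outliers lie far from every cluster of a Gaussian mixture, the collapsed Gibbs sampler has difficulty moving them between components. Swanson (2024) showed that, with all other allocations frozen, the convergence rate $\rho$ tends to one as the separation $d$ grows. We determine how fast it does so, and we remove the freezing. For the sampler on all allocations, taken modulo label switching, $1-\rho\sim\Lambda_1d^{-(\nu_0+n_1)}$. Here $n_1$ is the size of the smallest cluster, $\nu_0$ is the prior degrees of freedom, and $\Lambda_1$ is an eigenvalue of a matrix that we construct. Blocking proper subsets of the $B$ outliers changes only the constant. Blocking all of them raises the spectral gap to order $d^{-(\nu_0+B)}$, and no further. The results cover any number of components, a flat prior on the means, and two families of proper priors.

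## 1 Introduction

Finite mixture models are usually fit by attaching a latent allocation variable to each observation. With conjugate priors the component parameters can be integrated out, and the allocations can then be resampled in turn by Gibbs sampling. The reliability of the estimated clustering depends on how quickly this chain converges.

Several things are known about that question. Tosh and Dasgupta (2014) viewed the collapsed sampler as a chain on partitions and proved mixing time lower bounds for particular data sets, with spherical components of known variance. Ascolani, Manildo and Zanella (2026) study its scaling with sample size and propose a non-reversible alternative. Kumar et al. (2026) give a different, polynomial-time sampler for high-dimensional mixtures of known variance. Mak and Hobert (2026) study when blocked and collapsed samplers have a spectral gap.

The closest work is Swanson (2024), who considered unknown covariances and a set of outliers far from all $K$ clusters. He assumed that the allocation of the remaining observations is essentially certain, and conditioned on it. His Theorem 5 states that the rate of the resulting conditional chain tends to one. He proposed sampling the outliers as a block, which makes the conditional rate zero. This leaves open the speed at which the rate approaches one, the behavior of the unconditioned sampler, and the benefit of blocking for the true posterior.

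We answer these three questions. The spectral gaps $1-\rho$ are as follows.

| Updates | Conditional chain | Chain on all allocations |
|---|---|---|
| Single observations or sub-blocks | $\sim\tilde\Lambda_1d^{-(\nu_0+n_1)}$ (Theorem 5) | $\sim\Lambda_1d^{-(\nu_0+n_1)}$ (Theorem 6) |
| All outliers in one block | $1$ (Swanson) | $\asymp d^{-(\nu_0+B)}$ (Theorem 7) |

The main step is to treat the outliers as one of $K+1$ groups competing for $K$ components. We show that the only deep traps are the partitions that merge exactly two groups, and we identify the bottlenecks between them. Relating spectral gaps to energy barriers is a classical idea (Holley and Stroock, 1988), as is reducing a metastable chain to its traps (Bovier et al., 2002; Beltrán and Landim, 2011). Our contribution is to determine these objects for the mixture posterior. We prove the reduction directly, since our traps can have equal depths and the scan is deterministic.

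Section 2 sets out the model, and Section 3 treats two components and two outliers. Section 4 describes the traps and bottlenecks. Section 5 gives the exact rates, Section 6 treats blocking, and Section 7 is a discussion. The longer proofs are in the Supplementary Material.

## 2 Collapsed Gaussian mixture model with separated groups

Let $K\ge2$. The indices $1,\dots,N$ are divided into *groups* $G_0,\dots,G_K$ of sizes $n_0,\dots,n_K$. Group $G_0$ holds the $B=n_0\ge2$ outliers, and the clusters are ordered so that $1\le n_1\le\dots\le n_K$. The data are
$$Y_i=d\mu_a+\xi_i\in\mathbb R^D,\qquad i\in G_a,$$
where the centers $\mu_a$ and the arbitrary residuals $\xi_i$ are fixed and $d\to\infty$.

We fit $K$ components, with a symmetric Dirichlet$(\beta)$ prior on the weights and a Gaussian inverse Wishart prior $(m_0,\kappa_0,\nu_0,\Sigma_0)$ on each component. Here $\Sigma_0$ is positive definite and $\nu_0>D-1$.

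As in Tosh and Dasgupta (2014), we remove label switching by recording only the partition $x$ of the indices into nonempty components $J$. Let $e(x)$ be the number of unused labels. The posterior $\pi$ is proportional to
$$w(x)=\frac{\kappa_0^{-De(x)/2}}{e(x)!}\prod_{J\in x}\frac{\gamma(|J|)}{(\kappa_0+|J|)^{D/2}(\det S_J)^{(\nu_0+|J|)/2}},\tag{1}$$
where
$$S_J=\Sigma_0+\sum_{i\in J}(Y_i-\bar Y_J)(Y_i-\bar Y_J)^T+\frac{\kappa_0|J|}{\kappa_0+|J|}(\bar Y_J-m_0)(\bar Y_J-m_0)^T,$$
$$\gamma(n)=\frac{\Gamma(\beta+n)\,\Gamma_D((\nu_0+n)/2)}{\Gamma(\beta)\,\Gamma_D(\nu_0/2)}(\det\Sigma_0)^{\nu_0/2}.$$
Only the positivity of $\gamma$ will be used.

Call $x$ *clear* if $G_1,\dots,G_K$ are contained in $K$ distinct components. We consider four settings, each with its own state space $\Omega$.

- **Setting 0 (conditional).** $\kappa_0=0$, $\Omega$ consists of the clear partitions, and $\mu_k\ne\mu_0$ for $k\ge1$. This is Swanson's setting.
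- **Setting 1 (flat prior).** $\kappa_0=0$, $\Omega$ consists of all partitions with $e(x)=0$, the centers are distinct, and $n_1>B$.
- **Setting 2 (vague proper prior).** $\kappa_0=\kappa/d^2$ with $\kappa>0$ fixed, $\Omega$ consists of all partitions into at most $K$ components, no three centers lie on a line, and $n_1>\max(B,D)$.
- **Setting 3 (fixed proper prior).** $\kappa_0>0$ is fixed, $\Omega$ is as in Setting 2, any three centers are linearly independent, and $n_1>\max(B,\nu_0)$.

When $\kappa_0=0$, the first factor of (1) is read as 1. Excluding empty components is a standard way of using an improper prior in a mixture (Diebolt and Robert, 1994; Wasserman, 2000). Setting 1 allows $D=1$, and it allows outliers exactly midway between two clusters.

A component is *pure* if it meets one group, and *mixed* otherwise. Its *rank* $r(J)$ is the dimension of the affine hull of the centers of the groups it meets. In Setting 3 we use instead the dimension of their linear span, minus one. Rank is monotone under inclusion. It is 0 for pure components and 1 for components meeting exactly two groups. In Settings 2 and 3 it is at least 2 for components meeting three or more groups.

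Set $\tau=0$ in Settings 0 and 1, $\tau=D$ in Setting 2, and $\tau=\nu_0$ in Setting 3. Thus $\tau<n_1$ and $\tau\le\nu_0+1$. In Setting 3 we multiply all weights by the irrelevant factor $d^{N+K\nu_0}$.

**Lemma 1.** *For each $x\in\Omega$ there is $W(x)\in(0,\infty)$ such that*
$$w(x)\sim W(x)d^{-H(x)},\qquad H(x)=\sum_{J\in x}r(J)(\nu_0+|J|)-\tau e(x).$$

We call $H$ the *energy*. The constants $W(x)$ come from the leading coefficients of the determinants in (1). For example, let $\kappa_0=0$ and let $J$ consist of $s\ge1$ points of $G_a$ and $t\ge1$ points of $G_b$. The rank-one determinant formula gives
$$\det S_J\sim d^2\frac{st}{s+t}\det(V)\,(\mu_a-\mu_b)^TV^{-1}(\mu_a-\mu_b),\tag{2}$$
where $V$ is $\Sigma_0$ plus the centered sums of squares of the two parts.

## 3 Conditional correlation with $K=2$, $B=2$

The smallest case of Setting 0 already shows the exponent. Let $w_{lm}$ be the weight when the two outliers have allocations $C_i=l$ and $C_j=m$. Lemma 1 gives
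$$w_{11}\asymp d^{-(\nu_0+2+n_1)},\qquad w_{22}\asymp d^{-(\nu_0+2+n_2)},\qquad w_{12},w_{21}\asymp d^{-(2\nu_0+2+n_1+n_2)}.$$
The squared correlation is $(w_{11}w_{22}-w_{12}w_{21})^2$ divided by the product of the four margins. Hence
$$1-\operatorname{Cor}(C_i,C_j)^2\sim(w_{12}+w_{21})\Big(\frac1{w_{11}}+\frac1{w_{22}}\Big)\asymp d^{-(\nu_0+n_1)}.$$
In this case the squared correlation is the convergence rate (Swanson, 2024, Lemma 2).

To move one at a time, the outliers must temporarily inflate the covariance of a second cluster, and the smallest cluster is the cheapest to inflate. Once all observations may move, there could be cheaper routes or deeper traps. The next section rules out both.

## 4 Partitioning the posterior into traps and bottlenecks

Throughout, *pairs* $p$ and *triples* $T$ are subsets of $\{0,\dots,K\}$ of sizes two and three. In Setting 0 they are required to contain 0. Write $n(X)=\sum_{a\in X}n_a$.

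The *pair state* $x_p$ merges the two groups in $p$ and makes every other group a component. The *bottleneck* $\mathcal S_T$ consists of the states in which every group outside $T$ is a component and the remaining observations form two components of rank one. Their energies are, respectively,
$$h_p=\nu_0+n(p),\qquad h_T=2\nu_0+n(T).$$

A *path* reallocates one observation at each step, and its *height* is the largest energy on it. Moving $G_a$ one point at a time gives the *transfer path* from $x_{ab}$ to $x_{ac}$. Its interior states lie in $\mathcal S_{\{a,b,c\}}$.

Call a group *exposed* in $x$ if it contains no pure component, and let $X(x)$ be the set of indices of exposed groups. Then $X(x_p)=p$ and $X=T$ on $\mathcal S_T$, so the bottlenecks are disjoint.

An *$A$-fiber* is a class of states that induce the same partition on the complement of the index set $A$. A Gibbs update of $A$ draws from $\pi$ restricted to the current fiber. For a fiber $F$, put $X_F=\bigcap_{x\in F}X(x)$.

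**Lemma 2.** *Let $A$ be a nonempty proper subset of one group (of $G_0$ in Setting 0), and let $F$ be an $A$-fiber.*

*(a) We have $|X_F|\ge2$. Suppose $x\in F$, $X(x)\ne X_F$, and $T\subseteq X(x)$ is a triple containing $\min X(x)$. Then $H(x)\ge h_T$, with equality only if $x\in\mathcal S_T$.*

*(b) If $x_p\in F$, then $X_F=p$ and $H>h_p$ on the rest of $F$.*

*(c) If $F$ meets $\mathcal S_T$, there are two possibilities. Either $X_F=T$ and $H>h_T$ on $F\setminus\mathcal S_T$, or $X_F$ is a pair $p\subset T$ and some $y\in F$ is joined to $x_p$ by a path of height less than $h_T$.*

**Lemma 3.** *Let $\theta=0$ in Setting 0 and $\theta=\nu_0+1$ otherwise. Every state $x$ that is not a pair state is joined to a pair state of strictly lower energy by a path of height at most $H(x)+\theta$.*

Lemma 2 says that exposing a third group costs at least a bottleneck energy. Lemma 3 says that all traps other than pair states are shallow. It also proves, up to relabeling, the concentration that Swanson assumes in his Equation (6).

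**Corollary 3.1.** *The posterior probability of the clear partitions tends to one, and $\pi(x_{01})$ is bounded away from zero.*

*Proof.* By Lemma 3, the minimizers of $H$ are pair states. They are therefore the clear states $x_{0k}$ with $n_k=n_1$. Apply Lemma 1. ∎

## 5 Exact convergence rates

Fix nonempty update sets $A_1,\dots,A_L$, each contained in one group. Their union is $G_0$ in Setting 0 and the whole index set otherwise. The scheme is *partial* if no $A_\ell$ is an entire group. Standard Gibbs sampling, in any order, is a partial scheme.

Let $P_\ell$ be the Gibbs update of $A_\ell$. Following Swanson, who uses the reversibilization of Fill (1991), one iteration is a forward pass and then a backward pass:
$$P=P_1\cdots P_LP_L\cdots P_1.$$
The labeled posterior is invariant under relabeling, so $P$ is exactly the kernel followed by the partitions of the usual labeled sampler.

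Each $P_\ell$ is an orthogonal projection in $L^2(\pi)$. Thus $I-P$ has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\dots\le1$, and the convergence rate is $\rho=1-\lambda_1$. Let $t_{\rm mix}$ be the number of iterations needed to come within total variation distance $1/4$ of $\pi$ from every start.

### 5.1 Reduction to pair states

Take a partial scheme, a triple $T$, and real values $u_p$ for the pairs $p\subset T$. Given a function $\phi_0$ on $\mathcal S_T$, define $\phi_1,\dots,\phi_L$ on $\mathcal S_T$ as follows. If $F$ is the $A_\ell$-fiber of $x$, then
$$\phi_\ell(x)=\begin{cases}u_p,&X_F=p,\\[4pt]\dfrac{\sum_{y\in F\cap\mathcal S_T}W(y)\phi_{\ell-1}(y)}{\sum_{y\in F\cap\mathcal S_T}W(y)},&X_F=T.\end{cases}\tag{3}$$
By Lemma 2(c), these cases are exhaustive. Put
$$Q_T(u)=\min_{\phi_0}\sum_{\ell=1}^L\sum_{x\in\mathcal S_T}W(x)\big(\phi_\ell(x)-\phi_{\ell-1}(x)\big)^2.\tag{4}$$
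This is a finite least squares problem that does not involve $d$. With $W_p=W(x_p)$, define
$$\hat{\mathcal E}(u)=\sum_Td^{-h_T}Q_T(u),\qquad \hat M(u)=\sum_pW_pd^{-h_p}u_p^2.$$
Let $R$ be the number of pairs, and let $\hat\lambda_0\le\dots\le\hat\lambda_{R-1}$ be the eigenvalues of $\hat{\mathcal E}$ relative to $\hat M$.

**Theorem 4.** *In all four settings and for every partial scheme, $Q_T$ is a nonnegative quadratic form that vanishes exactly on constants. Moreover, $\lambda_j\sim\hat\lambda_j$ for $1\le j<R$, and $\liminf d^\theta\lambda_R>0$.*

To state the resulting constants, put, for $1\le k<l\le K$,
$$c_{kl}=\min\{Q_{\{0,k,l\}}(u):u_{0k}=1,\ u_{0l}=0\}>0.$$
Let $\epsilon_k=1$ if $n_k=n_1$, and $\epsilon_k=0$ otherwise. Define a quadratic form on $\mathbb R^K$ by
$$\mathcal L(v)=\sum_{k<l}c_{kl}\Big(\frac{\epsilon_lv_k}{\sqrt{W_{0k}}}-\frac{\epsilon_kv_l}{\sqrt{W_{0l}}}\Big)^2.\tag{5}$$
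Its kernel is spanned by $(\epsilon_k\sqrt{W_{0k}})_k$, so it has $K-1$ positive eigenvalues $\Lambda_1\le\dots\le\Lambda_{K-1}$. If the smallest cluster is unique, they are simply the numbers $c_{1k}/W_{0k}$ for $k\ge2$. In Setting 0 we write $\tilde c_{kl}$ and $\tilde\Lambda_j$.

### 5.2 The conditional chain

**Theorem 5.** *In Setting 0, for every partial scheme,*
$$d^{\nu_0+n_1}\lambda_j\to\tilde\Lambda_j\quad(1\le j\le K-1),\qquad\liminf\lambda_K>0.$$

For standard Gibbs sampling with $B=2$, (4) gives $\tilde c_{kl}=\sum_{x\in\mathcal S_{\{0,k,l\}}}W(x)$. This agrees with Section 3.

Swanson takes $\mu_0=0$ and allows a separate scale $d_k$ for each cluster, with bounded ratios. Along any subsequence on which the ratios converge, Lemma 1 remains valid by the calculation in (2). Our proofs use no other property of the weights. Under his hypotheses, therefore, $1-\rho\asymp d_1^{-(\nu_0+n_1)}$.

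### 5.3 The chain on all allocations

For $1\le k<l\le K$, let $\alpha_{kl}>0$ be the value of $Q_{\{0,k,l\}}$ at $u_{kl}=1$, $u_{0k}=u_{0l}=0$. The following is our main result.

**Theorem 6.** *In Settings 1–3, for every partial scheme,*
$$1-\rho\sim\Lambda_1d^{-(\nu_0+n_1)},\qquad t_{\rm mix}\asymp d^{\nu_0+n_1}.$$
*More precisely, the positive eigenvalues of $I-P$ fall into three classes:*

1. *$K-1$ of them are asymptotic to $\Lambda_jd^{-(\nu_0+n_1)}$, for $1\le j\le K-1$.*
2. *$\binom K2$ of them are asymptotic to $(\alpha_{kl}/W_{kl})d^{-(\nu_0+B)}$, for $1\le k<l\le K$.*
3. *The rest are at least a positive constant times $d^{-(\nu_0+1)}$.*

The first class describes the outliers changing cluster. The second describes escape from states in which the outliers have their own component and two clusters share one. The conditional chain has no such states. Although their posterior mass vanishes, they affect the leading constant.

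**Corollary 6.1.** *In Setting 1, suppose $\mu_0,\mu_k,\mu_l$ are not collinear for any $1\le k<l\le K$. Compare a partial scheme with the conditional chain that makes the same outlier updates in the same order. Then $\Lambda_1>\tilde\Lambda_1$.*

The full chain has a second route from $x_{0k}$ to $x_{0l}$. Cluster $k$ can leave the outliers and join cluster $l$, and cluster $l$ can then move over to the outliers. This route has the same height as the direct one. Conditioning thus gives the correct exponent but overstates the relaxation time by a constant factor, even though the conditioning event has probability tending to one.

## 6 Blocked Gibbs sampling

An exact update of all outliers has $K^B$ possible outcomes, so Swanson suggests smaller blocks when $B$ is large. Theorems 5 and 6 show that this cannot change the exponent, even if every subset of $B-1$ outliers is updated in each pass. Updating all $B$ together does change it.

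**Theorem 7.** *In Settings 1–3, suppose that some $A_\ell$ equals $G_0$ and none equals another group. Then*
$$1-\rho\asymp d^{-(\nu_0+B)},\qquad t_{\rm mix}\asymp d^{\nu_0+B}.$$
*From a starting state $x_{0k}$, however, the total variation distance to $\pi$ after one iteration tends to zero.*

Blocking therefore improves the worst-case mixing time by a factor of order $d^{n_1-B}$. The remaining obstacle is the set of states $x_{kl}$ with $k,l\ge1$, since reallocating outliers cannot separate two merged clusters.

## 7 Discussion

The slow convergence caused by a group of outliers is polynomial in the separation, with degree $\nu_0+n_1$. The degree does not depend on the dimension, the scan order, or the use of sub-blocks. Our results support blocking the outliers, provided the block contains all of them and the chain is started with the clusters separated.

Some condition relating the prior to the centers is necessary. Suppose $\kappa_0>0$ is fixed, $\mu_0=0$, and the other centers are nonzero. The proof of Lemma 1 then gives $\det S_J\asymp d^2$ for every component of a clear partition. All clear partitions have comparable weights, and (S4) below shows that the conditional gap stays bounded away from zero.

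Our limits hold for fixed $N$ and one group of outliers, and we claim no uniformity in $N$. Theorem 7 gives the order of the gap but not its constant. The rate of the labeled chain is at least our $\rho$ and may be larger because of label switching.

## References

Ascolani, F., Manildo, P. and Zanella, G. (2026). A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

Beltrán, J. and Landim, C. (2011). Metastability of reversible finite state Markov processes. *Stochastic Process. Appl.* 121.

Bovier, A., Eckhoff, M., Gayrard, V. and Klein, M. (2002). Metastability and low lying spectra in reversible Markov chains. *Comm. Math. Phys.* 228.

Diebolt, J. and Robert, C. P. (1994). Estimation of finite mixture distributions through Bayesian sampling. *J. R. Stat. Soc. B* 56.

Fill, J. A. (1991). Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Ann. Appl. Probab.* 1.

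Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* 115.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

Mak, X. and Hobert, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.

Swanson, D. M. (2024). Blocked Gibbs sampling for improved convergence in finite mixture models. arXiv:2411.00371.

Tosh, C. and Dasgupta, S. (2014). Lower bounds for the Gibbs sampler over mixtures of Gaussians. *Proc. ICML*, PMLR 32, 1467–1475.

Wasserman, L. (2000). Asymptotic inference for mixture models using data-dependent priors. *J. R. Stat. Soc. B* 62.

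---

## Supplementary Material

Positive constants $C,c$ do not depend on $d$. They and all $o(\cdot)$ terms are uniform in the functions $f$ and vectors $u$ that appear.

### Proof of Lemma 1

First let $\kappa_0\ge0$ be fixed. Let $\mathbf Y$ have columns $Y_i-m_0$ for $i\in J$, and put $\Pi=I-\mathbf 1\mathbf 1^T/(\kappa_0+|J|)$. Then
$$S_J=\Sigma_0+\mathbf Y\Pi\mathbf Y^T,\qquad \mathbf Y\Pi^{1/2}=dM+Z$$
for fixed matrices $M$ and $Z$. If $\kappa_0=0$, then $\Pi$ is the centering projection and $M$ has rank $s=r(J)$. If $\kappa_0>0$, then $\Pi$ is invertible, so the rank $s$ of $M$ is the dimension of the span of the centers, namely $r(J)+1$.

By the Cauchy–Binet formula, $\det S_J$ is the sum of the squared $D\times D$ minors of $[\Sigma_0^{1/2},\,dM+Z]$. Each minor is a polynomial in $d$ of degree at most $s$. One has degree exactly $s$: choose $s$ independent columns of $M$ and complete them to a basis with columns of $\Sigma_0^{1/2}$. Hence $d^{-2s}\det S_J$ has a positive limit.

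This proves the lemma in Settings 0 and 1. For Setting 3, also use $\sum_J(\nu_0+|J|)=N+K\nu_0-\nu_0e(x)$.

In Setting 2, the last term of $S_J$ converges to a positive semidefinite matrix. Thus $S_J$ lies, in the semidefinite order, between $1\pm o(1)$ times the matrix for $\kappa_0=0$ with $\Sigma_0$ increased by that limit. The preceding argument applies, and the first factor of (1) contributes a constant times $d^{De(x)}$. ∎

### Proof of Lemma 2

Let $x$ have $q$ mixed components, and write $X=X(x)$ and $e=e(x)$. There are $K-e-q$ pure components, so at most that many groups are unexposed. All points of exposed groups lie in mixed components. Therefore $q\ge1$ and
$$|X|\ge q+e+1,\qquad H(x)\ge q\nu_0+n(X)-\tau e.\tag{S1}$$
Equality in the second bound requires every mixed component to have rank one and to contain only points of exposed groups.

**Claim.** Let $T\subseteq X$ be a triple, and suppose $e=0$ or $\min X\in T$. In Settings 0 and 1, suppose also that $q\ge2$. Then $H(x)\ge h_T$, with equality only if $x\in\mathcal S_T$.

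Suppose first that $q\ge2$. Then $e\le|X\setminus T|$ and
$$H(x)-h_T\ge n(X\setminus T)-\tau e.$$
The right side is positive unless $X=T$, when it is zero. This is clear if $e=0$. If $\min X\in T$, it holds because every group in $X\setminus T$ has size at least $n_1>\tau$. Equality $H(x)=h_T$ thus forces $X=T$, $q=2$, $e=0$, and equality in (S1). The $K-2$ pure components are then the groups outside $T$, so $x\in\mathcal S_T$.

Now suppose $q=1$, in Setting 2 or 3. The mixed component contains all exposed groups and has rank at least two. Since $e\le|X|-2$, we have $\tau e<n(X)$. Hence $H(x)\ge2\nu_0+2n(X)-\tau e>h_T$. This proves the Claim.

(a) Let $A\subset G_a$, and let $z$ be the partition that members of $F$ induce outside $A$. We construct $x_*\in F$. If $z$ has $K$ components, add $A$ to a component meeting $G_a\setminus A$. Otherwise, form one or more new components from $A$ alone, as the setting permits.

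All pure components of $z$ remain pure in $x_*$. A pure component of any $x\in F$ either extends a pure component of $z$ or lies inside $A$. The latter requires $z$ to have fewer than $K$ components, and then $G_a$ is unexposed in $x_*$. Thus $X_F=X(x_*)$, which has at least two elements by (S1).

All $K+1$ groups are represented in $z$, so $z$ has a mixed component. Consider $x\in F$ with $q=1$, in Setting 0 or 1. Every pure component of $z$ remains pure in $x$. If $z$ has fewer than $K$ components, then $x$ also has a component inside $A$, because $e(x)=0$. Hence $X(x)=X_F$. It follows that the Claim applies, in every setting, to the states and triples in (a).

(b) By (a), $X_F=p$. No component of $x_p$ lies inside $A$, so $e=0$ throughout $F$. Then (S1) gives $H\ge h_p$ on $F$. Equality forces $X=p$ and a single mixed component equal to the union of the two groups in $p$. The state is then $x_p$.

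(c) Let $x\in F\cap\mathcal S_T$ have mixed components $J,J'$. Again no component lies inside $A$, so $e=0$ throughout $F$. If $J\setminus A$ and $J'\setminus A$ are both mixed, every member of $F$ has $q\ge2$ and $X\supseteq T$. The Claim gives the first possibility.

Otherwise, say $J\setminus A\subseteq G_b$. Since $J$ is mixed, it meets $A$ and $b\ne a$. The nonempty set $G_a\setminus A$ therefore lies in $J'$. Move $J\cap A$ into $J'$, which keeps rank one. The resulting $y\in F$ satisfies
$$X(y)=T\setminus\{b\}=:p,\qquad H(y)=\nu_0+n(T)-|J\setminus A|<h_T.$$
By (a), $X_F=p$. Moving the remaining points of $G_b$ into $J\setminus A$ lowers the energy at each step and ends at $x_p$. ∎

### Proof of Lemma 3

In Setting 0, move all outliers into a component that already holds one. The energy never rises, and it falls whenever another component loses its last outlier.

In the other settings we alternate two operations.

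*Consolidation.* Suppose a group meets two components, at least one of which is mixed. Name them $J,J'$ so that $J$ is mixed and $r(J')\le r(J)$. Move that group's points from $J$ to $J'$, one at a time. Each step adds $r(J')$ to the contribution of $J'$ and removes at least $r(J)$ from that of $J$. Since $J$ stays nonempty, $H$ does not rise. At the end, the number of incidences between groups and components has fallen. Repeating, we reach a state in which every group that meets a mixed component is contained in it.

*Freeing a component.* If this state is not a pair state, then either $e\ge1$ or some group $G_b$ contains two pure components. Choose $a\ne0$ with $G_a$ inside a mixed component.

If $e\ge1$, move $G_a$ point by point into a new component. The first step changes $H$ by at most $\tau-1\le\nu_0$, and each later step lowers it by at least one. The total change is at most $\tau-n_a<0$.

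Otherwise, shrink one pure component of $G_b$ to a single point by moving its other points to the second. This leaves $H$ unchanged. Add a point of $G_a$ to the singleton, which raises $H$ by at most $(\nu_0+2)-1$. Then move the point of $G_b$ to the second pure component, which lowers $H$ by $\nu_0+2$. The total change is at most $-1$.

The second operation thus strictly lowers $H$, after a rise of at most $\nu_0+1$. As $\Omega$ is finite, the procedure reaches a pair state. Its energy is strictly below $H(x)$ even if only consolidation was used, because the last step is a strict decrease by Lemma 2(b). ∎

### Proof of Theorem 4

Use the norm $\|f\|^2=\sum_xw(x)f(x)^2$. Put $f_0=f$ and $f_\ell=P_\ell f_{\ell-1}$. The usual telescoping identity for orthogonal projections gives
$$\mathcal E(f):=\langle f,(I-P)f\rangle=\|f\|^2-\|f_L\|^2=\sum_{\ell=1}^L\|f_\ell-f_{\ell-1}\|^2.\tag{S2}$$
In particular,
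$$|f_\ell(x)-f_{\ell-1}(x)|^2\le\frac{\mathcal E(f)}{w(x)},\qquad|f_\ell(x)-f(x)|^2\le\frac{L\,\mathcal E(f)}{w(x)}.\tag{S3}$$
Suppose $x$ and $y$ are joined by a sequence of states of energy at most $h$, in which consecutive states share a fiber of some $A_\ell$. Every path of height at most $h$ is such a sequence. Since $f_\ell$ is constant on $A_\ell$-fibers, (S3) yields
$$|f(x)-f(y)|^2\le Cd^h\mathcal E(f).\tag{S4}$$
Statements (S2)–(S4) hold for all schemes, partial or not.

*Step 1: the forms $Q_T$.* The objective in (4) is a nonnegative quadratic form in $(\phi_0,u)$. It is unchanged when the same constant is added to both. Hence $Q_T$ is a nonnegative quadratic form vanishing on constants. We can choose a minimizer $\phi_0^T$ that is linear in $u$ and reproduces constants.

If $Q_T(u)=0$, then $\phi_0^T=\dots=\phi_L^T$. Consecutive states of a transfer path share an $A_\ell$-fiber $F$ for some $\ell$. The function $\phi_\ell^T$ is constant on $F\cap\mathcal S_T$, and by Lemma 2(b) it equals $u_p$ there if $x_p\in F$. So $u$ takes the same value at both ends of each transfer path, and is constant.

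Write $\omega_T=\max_{p,p'\subset T}|u_p-u_{p'}|$. By finite dimensionality,
$$\omega_T^2\le CQ_T(u)\le Cd^{h_T}\hat{\mathcal E}(u),\qquad|\phi_\ell^T-u_p|\le C\omega_T\quad(p\subset T).\tag{S5}$$

*Step 2: if $u_p=f(x_p)$ for all $p$, then $\hat{\mathcal E}(u)\le(1+o(1))\mathcal E(f)$.*

Fix $T$ and put $\eta=(d^{h_T}\mathcal E(f))^{1/2}$. Run (3) from $\phi_0=f|_{\mathcal S_T}$. We show by induction on $\ell$ that $f_\ell-\phi_\ell=o(\eta)$ on $\mathcal S_T$. Let $x\in\mathcal S_T$ have $A_\ell$-fiber $F$.

If $X_F=p$, take $y$ from Lemma 2(c). Then (S3) and (S4) give
$$f_\ell(x)=f_\ell(y)=f(y)+o(\eta)=u_p+o(\eta).$$

If $X_F=T$, use the identity
$$\sum_{y\in F}d^{h_T}w(y)\big(f_{\ell-1}(y)-f_\ell(y)\big)=0.$$
By (S3), each term is at most $\eta(d^{h_T}w(y))^{1/2}$ in absolute value. By Lemma 2(c), this is $o(\eta)$ for $y\notin\mathcal S_T$. For $y\in\mathcal S_T$, the difference in parentheses is $O(\eta)$ and $d^{h_T}w(y)\to W(y)$. Therefore $f_\ell(x)$ is the $W$-average of $f_{\ell-1}$ over $F\cap\mathcal S_T$, up to $o(\eta)$. This completes the induction.

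The increments $f_\ell-f_{\ell-1}$ are $O(\eta)$ on $\mathcal S_T$, so (4) gives
$$d^{-h_T}Q_T(u)\le\sum_\ell\sum_{x\in\mathcal S_T}w(x)\big(f_\ell(x)-f_{\ell-1}(x)\big)^2+o(\mathcal E(f)).$$
Sum over the disjoint sets $\mathcal S_T$ and use (S2).

*Step 3: there is a linear map $u\mapsto f$ with $f(x_p)=u_p$ and $\mathcal E(f)\le(1+o(1))\hat{\mathcal E}(u)$.*

Let $\sigma(X)$ be the pair formed by the two smallest elements of $X$. Define $g_\ell=\phi_\ell^T$ on each $\mathcal S_T$, and $g_\ell(x)=u_{\sigma(X(x))}$ elsewhere. We claim that
$$\|P_\ell g_{\ell-1}-g_\ell\|^2=o(\hat{\mathcal E}(u)).\tag{S6}$$
Fix an $A_\ell$-fiber $F$ and set $b=u_{\sigma(X_F)}$.

First take $x\in F$ outside all bottlenecks, so that $g_{\ell-1}(x)=g_\ell(x)$. If $X(x)=X_F$, this value is $b$. Otherwise let $m=\min X(x)$, which belongs to $\sigma(X(x))$. Choose $k\in\sigma(X_F)\setminus\{m\}$ and consider the three pairs
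$$\sigma(X(x)),\qquad\{m,k\},\qquad\sigma(X_F).$$
Any two consecutive pairs in this list are equal, or their union is a triple $T\subseteq X(x)$ containing $m$. For such $T$, Lemma 2(a) gives $w(x)=o(d^{-h_T})$. By (S5),
$$w(x)(g_\ell(x)-b)^2=o(\hat{\mathcal E}(u)).$$

Since $P_\ell$ is a contraction that fixes constants on $F$, it remains to bound $\|P_\ell\psi_{\ell-1}-\psi_\ell\|^2$ for each $\mathcal S_T$ meeting $F$, where
$$\psi_j=\mathbf 1_{F\cap\mathcal S_T}\,(g_j-b).$$
As $X_F\subseteq T$, (S5) gives $|\psi_j|\le C\omega_T$. We use the two cases of Lemma 2(c).

- If $X_F$ is a pair, then $\psi_\ell=0$ and $d^{h_T}w(F)\to\infty$. Hence $\|P_\ell\psi_{\ell-1}\|^2\le C\omega_T^2d^{-2h_T}/w(F)=o(d^{-h_T}\omega_T^2)$.
- If $X_F=T$, then $w(F\setminus\mathcal S_T)=o(d^{-h_T})$. By (3), $P_\ell\psi_{\ell-1}-\psi_\ell$ is $o(\omega_T)$ on $F\cap\mathcal S_T$ and $O(\omega_T)$ on the rest of $F$. Its squared norm is again $o(d^{-h_T}\omega_T^2)$.

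Together with (S5), this proves (S6).

Now take $f=g_0$. By (S6) and induction, $\|f_\ell-g_\ell\|^2=o(\hat{\mathcal E}(u))$. Also $\sum_\ell\|g_\ell-g_{\ell-1}\|^2=(1+o(1))\hat{\mathcal E}(u)$ by Lemma 1. Step 3 follows from (S2).

*Step 4: eigenvalues.* The extension in Step 3 has $\|f\|^2\ge(1-o(1))\hat M(u)$. The min–max principle gives $\lambda_j\le(1+o(1))\hat\lambda_j$ for $j<R$. For $p\subset T$ we have
$$h_T-h_p=\nu_0+n(T\setminus p)>\theta,$$
so all these eigenvalues are $o(d^{-\theta})$.

Conversely, let $f$ be arbitrary and put $u_p=f(x_p)$. If $x$ is not a pair state, Lemma 3 and (S4) provide a pair $p$ with $w(x)=o(d^{-h_p})$ and
$$w(x)f(x)^2\le2w(x)u_p^2+Cd^\theta\mathcal E(f).$$
Summing over states gives
$$\|f\|^2\le(1+o(1))\hat M(u)+Cd^\theta\mathcal E(f).\tag{S7}$$

Let $f$ lie in the span of the eigenfunctions for $\lambda_0,\dots,\lambda_j$, where $j<R$. The last term of (S7) is then $o(\|f\|^2)$. Hence $\|f\|^2\le(1+o(1))\hat M(u)$, and $f\mapsto u$ is injective on this span. Step 2 and the min–max principle give $\hat\lambda_j\le(1+o(1))\lambda_j$.

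Finally, the span of the first $R+1$ eigenfunctions contains a nonzero $f$ with $u=0$. For this $f$, (S7) gives $1\le Cd^\theta\lambda_R$. ∎

### Proof of Theorems 5 and 6

By Theorem 4, it suffices for the eigenvalue statements to study the $\hat\lambda_j$. Substitute $v_p=(W_pd^{-h_p})^{1/2}u_p$. Then $\hat M=\sum_pv_p^2$, and for any $s$,
$$d^{\nu_0+s}\hat{\mathcal E}=\sum_TQ_T\Big(\big(d^{(s-n(T\setminus p))/2}v_p/\sqrt{W_p}\big)_{p\subset T}\Big).\tag{S8}$$

In Setting 0, $Q_{\{0,k,l\}}(u)=\tilde c_{kl}(u_{0k}-u_{0l})^2$. With $s=n_1$, the form (S8) converges to (5), where $v_k=v_{0k}$. This proves Theorem 5.

In Settings 1–3, first take $s=B$. Since $B<n_1$, the form (S8) converges to $\sum_{1\le k<l}\alpha_{kl}v_{kl}^2/W_{kl}$. This gives the second class of eigenvalues.

Next take $s=n_1$, and substitute $v_{kl}=d^{-(n_1-B)/2}\sqrt{W_{kl}}\,z_{kl}$ for $1\le k<l$. In the variables $(v_{0k},z_{kl})$, the form $\hat M$ converges to $\sum_kv_{0k}^2$. The terms of (S8) with $0\notin T$ tend to zero, so (S8) converges to
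$$\sum_{1\le k<l}Q_{\{0,k,l\}}\Big(\frac{\epsilon_lv_{0k}}{\sqrt{W_{0k}}},\frac{\epsilon_kv_{0l}}{\sqrt{W_{0l}}},z_{kl}\Big).$$
The $z$-block of this form is diagonal with entries $\alpha_{kl}$, and minimizing over $z$ gives (5). Identifying forms with their matrices in these variables, the Schur complement formula gives
$$\det\big(d^{\nu_0+n_1}\hat{\mathcal E}-\lambda\hat M\big)\longrightarrow\Big(\prod_{k<l}\alpha_{kl}\Big)\det(\mathcal L-\lambda I)$$
coefficientwise in $\lambda$. All roots are nonnegative. By Hurwitz's theorem, the smallest $K$ converge to $0,\Lambda_1,\dots,\Lambda_{K-1}$. This gives the first class. The third class is the last assertion of Theorem 4.

It remains to show that $t_{\rm mix}\asymp1/\lambda_1$. The argument applies to any scheme with $\lambda_1\to0$. The bound $t_{\rm mix}\ge(\lambda_1^{-1}-1)\log2$ is standard (Levin and Peres, 2017, Theorem 12.5).

For the upper bound, if $f(x_{01})=0$, then Cauchy–Schwarz gives $\operatorname{Var}_\pi f\ge\pi(x_{01})\pi(f^2)$. By Corollary 3.1, the Green matrix $\mathcal G$ of the chain killed at $x_{01}$ therefore has eigenvalues at most $C/\lambda_1$. The mean hitting time of $x_{01}$ from any other state $x$ is
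$$\sum_y\mathcal G(x,y)\le\sum_y\mathcal G(y,y)\le C/\lambda_1.$$
From $x_{01}$, the total variation distance after $t$ or more iterations is at most $\rho^t/(2\sqrt{\pi(x_{01})})$. By Markov's inequality and the strong Markov property, the distance from any start after $2t$ iterations is at most $C/(t\lambda_1)+C\rho^t$. Take $t$ to be a large multiple of $1/\lambda_1$. ∎

### Proof of Corollary 6.1

Let $T=\{0,k,l\}$. Its centers are not collinear, so each mixed component of a state in $\mathcal S_T$ meets exactly two groups. Thus $\mathcal S_T$ is the disjoint union of three sets $\mathcal S^a$, $a\in T$. In $\mathcal S^a$, the group $G_a$ is divided between the other two, which are whole and in different components.

Write $T=\{a,b,b'\}$, and let $x\in\mathcal S^a$ have $A_\ell$-fiber $F$. If $A_\ell\subset G_a$, then $F\cap\mathcal S_T\subseteq\mathcal S^a$, and $X_F$ is $T$, $\{a,b\}$ or $\{a,b'\}$. Otherwise $F\cap\mathcal S_T=\{x\}$ and $X_F=T$, so (3) leaves the value at $x$ unchanged.

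The minimization (4) therefore separates:
$$Q_T(u)=c^{(0)}(u_{0k}-u_{0l})^2+c^{(k)}(u_{0k}-u_{kl})^2+c^{(l)}(u_{0l}-u_{kl})^2.$$
Each coefficient is positive by the transfer path argument of Step 1. The problem on $\mathcal S^0$ is exactly the one for Setting 0, so $c^{(0)}=\tilde c_{kl}$. Minimizing over $u_{kl}$ gives
$$c_{kl}=\tilde c_{kl}+\frac{c^{(k)}c^{(l)}}{c^{(k)}+c^{(l)}}>\tilde c_{kl}.$$
By (5), $\Lambda_1\ge\tilde\Lambda_1\min_{k<l}(c_{kl}/\tilde c_{kl})>\tilde\Lambda_1$. ∎

### Proof of Theorem 7

*Lower bound on the gap.* From any $x$, use Lemma 3 if necessary to reach a pair state $x_p$ with $h_p\le H(x)$. If $p=\{k,l\}$ does not contain 0, continue along a transfer path to $x_{0k}$, at height $h_p+\nu_0+B$. The states $x_{0k}$ and $x_{01}$ share a $G_0$-fiber. The whole sequence has energy at most $H(x)+\nu_0+B$, so (S4) gives
$$w(x)\big(f(x)-f(x_{01})\big)^2\le Cd^{\nu_0+B}\mathcal E(f).$$
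Summing over $x$ shows that $\lambda_1\ge cd^{-(\nu_0+B)}$.

*Upper bound on the gap.* Let $U=\{x:X(x)=\{1,2\}\}$, and let $h=h_{\{0,1,2\}}$, the smallest bottleneck energy. We claim that $H\ge h$ on $F\setminus U$ for every update fiber $F$ that meets $U$. When the update set is a proper subset of a group, this is Lemma 2(a).

Let $F$ be a $G_0$-fiber containing some $x\in U$. By (S1), $x$ has one mixed component, which contains $G_1\cup G_2$, and exactly one pure component in each other group. Every $y\in F\setminus U$ thus has $X(y)\supsetneq\{1,2\}$. In Setting 1, such a $y$ still has a component inside $G_0$. Some other pure component must then have become mixed, so $y$ has at least two mixed components. In each of Settings 1–3, the Claim in the proof of Lemma 2 now gives $H(y)\ge h$.

For $f=\mathbf 1_U$, it follows that $\|f-P_\ell f\|^2=O(d^{-h})$ for every $\ell$. Since $\|f-f_\ell\|\le\sum_{j\le\ell}\|f-P_jf\|$, (S2) gives $\mathcal E(f)=O(d^{-h})$. On the other hand, $x_{12}\in U$ and $x_{01}\notin U$, so
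$$\|f-\pi(f)\|^2\ge\tfrac12\min\{w(x_{12}),w(x_{01})\}\ge cd^{-h_{\{1,2\}}}.$$
As $h-h_{\{1,2\}}=\nu_0+B$, we obtain $\lambda_1\le Cd^{-(\nu_0+B)}$. The mixing time follows as in Theorem 6.

*Starting from $x_{0k}$.* By Lemma 2(b), the updates preceding the first update of $G_0$ leave the state unchanged with probability $1-o(1)$. The update of $G_0$ then draws from $\pi$ conditioned on the partition being clear. By Corollary 3.1, this law is within $o(1)$ of $\pi$ in total variation. Later updates preserve $\pi$ and cannot increase that distance. ∎
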